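\documentclass[preprint,number]{elsarticle}

\usepackage{amsthm,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}
\title{Obstructions and matrix completion for $k$-quasichordal graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Of the six descriptions of cycle completable graphs given by Chudnovsky and McInnis, three were known to extend to $k$-quasichordal graphs. We extend the other three, obtaining for every $k$ a finite list of forbidden induced minors; for $k=3$ it has seven members. We also characterize $k$-quasichordal graphs by a positive definite completion property of block matrices. The obstruction theorems hold with treewidth $\leq k$ replaced by any nontrivial class closed under minors and clique-sums.
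\end{abstract}
\end{frontmatter}

\section{Introduction}\label{Introduction}

A graph is \emph{$k$-quasichordal} if it is a clique-sum of complete graphs and graphs of treewidth $\leq k$. For $k=1$ these are the chordal graphs. For $k=2$ they are the \emph{cycle completable} graphs, which recur in the study of matrix completion \cite{BJL,SeT,Tan}. The main theorem of Chudnovsky and McInnis \cite{CM} describes the case $k=2$ in six ways, labeled $(1)$, $(2)$, $(\alpha)$, $(A)$, $(B)$, and $(3)$. Theorem \ref{main}, proved in Section \ref{Characterizing}, gives a version of all six for every $k$, together with a matrix condition.

Let $\cM_k$ be the set of induced-minor-minimal graphs of treewidth $>k$. Let $\cD_t$ consist of the $\lfloor (t-1)^2/4\rfloor$ graphs obtained from $K_{t+1}$ by deleting the edges of two vertex-disjoint stars, each with at least one edge. The remaining terms are explained in Section \ref{Definitions}.

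\begin{thm}\label{main}
For every $k\geq 1$ and every graph $G$, these conditions are equivalent:
\begin{enumerate}
\item[$(0_k)$] For every $d\geq 1$, a partial $d$-block matrix on $G$ is completable whenever it is completable on all cliques and all subgraphs of treewidth $\leq k$.
\item[$(1_k)$] $G$ has no induced minor in the finite set $\cO_k=(\cM_k\setminus\{K_{k+2}\})\cup\cD_{k+2}$.
\item[$(2_k)$] Each induced subgraph of $G$ with no $K_{k+2}$ subgraph has treewidth $\leq k$.
\item[$(\alpha_k)$] $G$ has no induced subgraph in $\cF_k$, the set of noncomplete graphs of treewidth $k+1$ in which deleting any vertex lowers the treewidth.
\item[$(A_k)$] $G$ is $k$-quasichordal.
\item[$(B_k)$] Some ordering of $V(G)$ is a $k$-blended elimination ordering.
\item[$(3_k)$] Edges can be added to make $G$ chordal without creating a new $K_{k+2}$.
\end{enumerate}
No member of $\cO_k$ or $\cF_k$ can be omitted. In $(0_k)$, one may replace ``subgraphs'' by ``induced subgraphs,'' and one may restrict to a single block size $d_k$ depending only on $k$.
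\end{thm}

For $k=1$, the matrix condition is the chordal completion theorem of Grone, Johnson, S\'a, and Wolkowicz \cite{GJSW}. For $k=2$, Barrett, Johnson, and Loewy \cite{BJL} proved that $(1)$, $(2)$, and $(3)$ each hold exactly when cliques and induced cycles decide the completability of scalar matrices. Johnson and McKee \cite{JM} added $(A)$ and $(B)$. Chudnovsky and McInnis added $(\alpha)$, shortened the proofs, and established $(A_k)\leftrightarrow(B_k)\leftrightarrow(3_k)$ for all $k$. They left the extension of $(1)$, $(2)$, and $(\alpha)$ open, remarking without proof that the obstructions comprise most of those for treewidth $\leq k$.

Condition $(\alpha_k)$ shows that exactly one minimal induced subgraph obstruction, $K_{k+2}$, is lost. It does not enumerate the others, of which there are infinitely many. Condition $(1_k)$ compresses them into a finite list. For instance, $\cO_1=\{C_4\}$, and $\cO_2$ consists of the two five-vertex wheels $W_5$ and $\widehat W_4$, whereas $(1)$ starts from infinitely many wheels. We know $\cO_k$ explicitly only for $k\leq 3$, but Lagergren's bound \cite{Lag} on the size of excluded minors makes it computable from $k$.

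The main graph-theoretic step is Lemma \ref{key}. It does for every clique size what the three-case argument of \cite[Lemma 3.2]{CM} does for $K_4$. The resulting condition $(2_k)$ supplies an induced subgraph with large treewidth and small cliques, and a bramble in that subgraph yields the matrix needed for $(0_k)$.

The obstruction theorems use little about treewidth. For $t\geq 3$, call a class $\cC$ of graphs \emph{$t$-admissible} if it is closed under minors and clique-sums and contains $K_{t-1}$ but not $K_t$. Write $\cM(\cC)$ for the set of induced-minor-minimal graphs outside $\cC$. Section \ref{Generalizing} proves the following.

\begin{thm}\label{general}
For a $t$-admissible class $\cC$ and a graph $G$, these conditions are equivalent:
\begin{enumerate}
\item[$(1_\cC)$] $G$ has no induced minor in the finite set $\cO(\cC)=(\cM(\cC)\setminus\{K_t\})\cup\cD_t$.
\item[$(2_\cC)$] Each induced subgraph of $G$ with no $K_t$ subgraph belongs to $\cC$.
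\item[$(A_\cC)$] $G$ is a clique-sum of complete graphs and members of $\cC$.
\end{enumerate}
If each $M\in\cM(\cC)$ is $r$-regular and $r$-connected for some $r=r(M)\geq1$, they are also equivalent to:
\begin{enumerate}
\item[$(0_\cC)$] A scalar partial matrix on $G$ is completable whenever it is completable on all cliques and all induced subgraphs that belong to $\cC$.
\end{enumerate}
\end{thm}

The graphs with no $K_t$ minor form a $t$-admissible class with $\cM(\cC)=\{K_t\}$ and $\cO(\cC)=\cD_t$. For them, Theorem \ref{general} gives an explicit obstruction list and a scalar completion theorem for every $t$. The cases $t=3$ and $t=4$ correspond to \cite{GJSW} and \cite{BJL}. The regularity hypothesis also holds for treewidth three, as we show in Section \ref{Specializing}.

\begin{thm}\label{three}
For a graph $G$, these conditions are equivalent:
\begin{enumerate}
\item[(i)] $G$ is $3$-quasichordal.
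\item[(ii)] None of the following seven graphs is an induced minor of $G$: the four members of $\cD_5$, the octahedron, the Wagner graph, and the pentagonal prism.
\item[(iii)] A scalar partial matrix on $G$ is completable whenever it is completable on all cliques and all induced subgraphs of treewidth $\leq 3$.
\end{enumerate}
\end{thm}

We do not know whether scalar matrices similarly suffice for treewidth $k\geq 4$.

\section{Definitions}\label{Definitions}

All graphs are finite and simple, and all matrices are real. We write $G|_X$ for the subgraph induced on $X$, and call $X$ \emph{connected} if $G|_X$ is nonempty and connected. A graph $M$ is an \emph{induced minor} of $G$ if it arises from $G$ by vertex deletions and edge contractions. Equivalently, $G$ has disjoint connected \emph{branch sets} $X_u$, for $u\in V(M)$, such that an edge joins $X_u$ to $X_w$ exactly when $uw\in E(M)$. An \emph{excluded minor} of a minor-closed class is a minor-minimal graph outside it.

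A \emph{clique-sum} of two graphs glues them along a common clique, possibly empty. No edges are deleted, so the summands are induced subgraphs of the sum. A clique-sum of several graphs is formed by repeating this operation. A \emph{clique cutset} is a clique $K$, possibly empty, for which $G\setminus K$ is disconnected.

A graph is \emph{chordal} if its only induced cycles are triangles. It has \emph{treewidth} $\leq k$ if it has a chordal supergraph with no $K_{k+2}$. For $k\geq1$, the graphs of treewidth $\leq k$ form a $(k+2)$-admissible class.

Given an ordering $\pi$ of $V(G)$, visit the vertices in order, each time adding edges to make the later neighbors of the current vertex a clique. The result $G_\pi$ is chordal, and every chordal graph $G$ has an ordering with $G_\pi=G$. Let $N^+_\pi[v]$ consist of $v$ and its later neighbors in $G_\pi$. We call $\pi$ a \emph{$k$-blended elimination ordering} if each $N^+_\pi[v]$ is a clique of $G$ or has at most $k+1$ vertices.\footnote{As printed in \cite{CM}, the first alternative omits $v$ itself. It must be included: otherwise $\widehat W_4$, which is $K_4$ with one edge subdivided, would have a $2$-blended ordering starting with the subdividing vertex and one of its neighbors. We therefore reprove the short implications involving $(B_k)$.}

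A \emph{partial $d$-block matrix} $A$ on $G$ specifies a $d\times d$ block $A_{uv}=A_{vu}^{\top}$ whenever $u=v$ or $uv\in E(G)$. It is \emph{scalar} if $d=1$. A \emph{completion} of $A$ on a subgraph $F$ is a symmetric block matrix indexed by $V(F)$ that agrees with $A$ on the vertices and edges of $F$. We say $A$ is \emph{completable on $F$} if some such completion is positive definite, and \emph{weakly completable on $F$} if some such completion is positive semidefinite. When $F$ is not named, it is the whole graph.

We use five published results.

\begin{enumerate}
\item[(F1)] A scalar partial matrix on a chordal graph is (weakly) completable if it is so on every clique \cite{GJSW}. The same holds for block matrices, since replacing each vertex by $d$ pairwise adjacent twins preserves chordality.
\item[(F2)] A \emph{bramble} is a family of connected vertex sets, any two of which meet or are joined by an edge. A graph of treewidth $>k$ has a bramble such that every set of at most $k+1$ vertices is disjoint from some member \cite{ST}.
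\item[(F3)] The vertices of an $r$-connected graph on $n>r$ vertices can be assigned vectors in $\R^{n-r}$ so that any $n-r$ of them are linearly independent and distinct nonadjacent vertices receive orthogonal vectors \cite{LSS}.
\item[(F4)] A minor-closed class has finitely many excluded minors \cite{RS}.
\item[(F5)] The excluded minors for treewidth $\leq 3$ are $K_5$, the octahedron $K_{2,2,2}$, the Wagner graph $V_8$, and the pentagonal prism $C_5\square K_2$ \cite{APC,SaT}.
\end{enumerate}

\section{Characterizing}\label{Characterizing}

In the first five lemmata, $t\geq 3$ and $\cC$ is a $t$-admissible class.

\begin{lmm}\label{key}
Let $G$ be a noncomplete graph with a $K_t$ subgraph and no clique cutset. Then some induced subgraph of $G$ has a $K_t$ minor but no $K_t$ subgraph.
\end{lmm}

\begin{proof}
Fix a maximal clique $K$ with $|K|\geq t$. For $S\subseteq K$, a \emph{cover} of $S$ is a connected subset of $V(G)\setminus K$ in which every vertex of $S$ has a neighbor. The set $V(G)\setminus K$ is a cover of $K$. Indeed, it is nonempty and connected by hypothesis, and if some $v\in K$ had no neighbor in it, then $K\setminus\{v\}$ would be a clique cutset.

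\emph{Claim. Let $C$ be an inclusion-minimal cover of $S$, and suppose $C$ contains a clique $Y$ of size $s\geq 2$. Then there are distinct $c_1,\dots,c_s\in C$ and distinct $q_1,\dots,q_s\in S$ such that $c_i$ is the only neighbor of $q_i$ in $C$.}

Take a spanning forest of $G|_C$ with $s$ components, each rooted at a different vertex of $Y$. Let $c_i$ be a vertex of the $i$th tree at maximum distance, in that tree, from the root. After deleting $c_i$, every remaining vertex is still joined to a remaining root, and the remaining roots form a nonempty clique. So $C\setminus\{c_i\}$ is connected. By minimality it is not a cover, which gives $q_i$. The $q_i$ are distinct because the $c_i$ are. This proves the claim.

Let $C$ be a minimal cover of $K$. As $K$ is a maximal clique, $|C|\geq 2$, so $C$ contains an edge. By the claim, two vertices $q,q'\in K$ have no common neighbor in $C$. Choose $Q\subseteq K$ with $q,q'\in Q$ and $|Q|=t-1$. Let $D\subseteq C$ be a minimal cover of $Q$, and put $H=G|_{Q\cup D}$. Contracting $D$ turns $H$ into $K_t$.

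Let $X$ be a clique of $H$, and let $s=|X\cap D|$. If $s=1$, then $X$ omits $q$ or $q'$. If $s\geq 2$, the claim gives $s$ vertices of $Q$ with only one neighbor in $D$, and $X$ omits all of them. So in every case $X$ omits at least $s$ vertices of $Q$, and $|X|\leq t-1$.
\end{proof}

\begin{lmm}\label{stars}
Every member of $\cD_t$ has a $K_t$ minor but no $K_t$ subgraph. Every graph with these two properties has an induced minor in $\cD_t$.
\end{lmm}

\begin{proof}
A member of $\cD_t$ has $t+1$ vertices and two disjoint nonadjacent pairs, so it has no $K_t$ subgraph. Contracting the edge between the centers of the two deleted stars gives $K_t$.

Now let $H$ have both properties. We can reach $K_t$ from $H$ by first deleting vertices and then contracting edges one at a time. Consider the first step that creates a $K_t$ subgraph. It contracts an edge $xy$ of an induced minor $H'$ of $H$, and the new $K_t$ consists of the merged vertex and a clique $Q$ of $H'$ of size $t-1$. Every vertex of $Q$ is adjacent to $x$ or $y$. Each of $x,y$ has a nonneighbor in $Q$, since $H'$ has no $K_t$. Hence $H'|_{Q\cup\{x,y\}}\in\cD_t$.
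\end{proof}

\begin{lmm}\label{closed}
Condition $(A_\cC)$ is inherited by induced minors.
\end{lmm}

\begin{proof}
We use induction on the number of summands. With one summand the statement is clear. Otherwise, let $G$ be a clique-sum of $G_1$ and $G_2$ along $K$, where each $G_i$ has fewer summands. To delete a vertex or contract an edge of $G$, do so in each $G_i$ that contains it. The image of $K$ is still a clique in both graphs, and the resulting induced minor of $G$ is their clique-sum along it.
\end{proof}

\begin{lmm}\label{finite}
Every $M\in\cM(\cC)$ has an excluded minor of $\cC$ as a spanning subgraph. In particular, $\cM(\cC)$ is finite.
\end{lmm}

\begin{proof}
Some excluded minor $F$ is a minor of $M$. Performing the vertex deletions and contractions but not the edge deletions gives an induced minor of $M$ with $F$ as a spanning subgraph. That induced minor is outside $\cC$, so it is $M$. Finiteness follows from (F4).
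\end{proof}

\begin{lmm}\label{equivalence}
Conditions $(1_\cC)$, $(2_\cC)$, and $(A_\cC)$ are equivalent. Moreover, $\cO(\cC)$ is exactly the set of induced-minor-minimal graphs that violate them.
\end{lmm}

\begin{proof}
If a graph satisfies $(A_\cC)$ and has no $K_t$ subgraph, then all its summands belong to $\cC$, and so does the graph. On the other hand, each member of $\cO(\cC)$ lies outside $\cC$ and has no $K_t$ subgraph. For $\cM(\cC)\setminus\{K_t\}$ this follows from minimality, and for $\cD_t$ from Lemma \ref{stars}. Thus no member of $\cO(\cC)$ satisfies $(A_\cC)$.

$(A_\cC)\rightarrow(1_\cC)$. Combine the preceding sentence with Lemma \ref{closed}.

$(\neg 2_\cC)\rightarrow(\neg 1_\cC)$. Let $H\notin\cC$ be an induced subgraph with no $K_t$. It has an induced minor $M\in\cM(\cC)$. If $M\neq K_t$, then $M\in\cO(\cC)$. If $M=K_t$, then Lemma \ref{stars} gives an induced minor in $\cD_t$.

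$(\neg A_\cC)\rightarrow(\neg 2_\cC)$. Let $G'$ be a minimal induced subgraph violating $(A_\cC)$. It is not complete, is not in $\cC$, and has no clique cutset. If $G'$ has no $K_t$ subgraph, it shows that $(2_\cC)$ fails. Otherwise the subgraph from Lemma \ref{key} does, because no member of $\cC$ has a $K_t$ minor.

It remains to check minimality. Proper induced minors of members of $\cM(\cC)$ lie in $\cC$. A proper induced minor of a member of $\cD_t$ has at most $t$ vertices, so it is $K_t$ or a subgraph of $K_t$ minus an edge. The latter graph is a clique-sum of two copies of $K_{t-1}$, so it lies in $\cC$ along with its subgraphs.
\end{proof}

We turn to matrices. The next lemma lets us work with semidefinite completions on an induced subgraph.

\begin{lmm}\label{extend}
Let $H$ be an induced subgraph of $G$, and let $Z$ be a partial $d$-block matrix on $H$ that is not weakly completable. Then some partial $d$-block matrix on $G$ is not completable, but is completable on every subgraph $F$ such that $Z$ is weakly completable on $F\cap H$.
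\end{lmm}

\begin{proof}
Form $Z^\eta$ by adding $\eta I$ to each diagonal block of $Z$. If $Z^\eta$ had a positive semidefinite completion for every $\eta\in(0,1)$, these completions would be bounded, since their diagonals are. A limit point as $\eta\to0$ would then be a positive semidefinite completion of $Z$. So we may fix $\eta>0$ such that $Z^\eta$ is not weakly completable.

Extend $Z^\eta$ to $G$ with identity blocks on the new vertices and zero blocks on the new edges. The extension is not completable. If $X$ is a positive semidefinite completion of $Z$ on $F\cap H$, then $(X+\eta I)\oplus I$ is a positive definite completion of the extension on $F$.
\end{proof}

Let $n_k$ be the largest number of vertices in a member of $\cM_k$, which exists by Lemma \ref{finite}, and set $d_k=2^{n_k}$. The next construction draws on three known devices. Brambles have been used to defeat local consistency tests in constraint satisfaction \cite{ABD}. The matrix $S$ below is a standard example of a locally positive semidefinite matrix \cite{BDMS}. Forcing two Gram vectors to coincide is the usual way to simulate a contraction \cite{Lau,Tan}.

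\begin{lmm}\label{bramble}
If $H$ has treewidth $>k$, then some partial $d_k$-block matrix on $H$ is weakly completable on every subgraph of treewidth $\leq k$, but not on $H$.
\end{lmm}

\begin{proof}
Write $d=d_k$. Choose an induced minor $M\in\cM_k$ of $H$ and a bramble of $M$ as in (F2). This bramble has at most $d$ members. Replace each member by the union of the branch sets of its vertices, and repeat members as needed to get a list $B_1,\dots,B_d$. These sets form a bramble of $H$. Any set of at most $k+1$ vertices of $H$ meets at most $k+1$ branch sets, so it is disjoint from some $B_i$.

Let $S=(d-1)I-J$, where $J$ is the $d\times d$ all-ones matrix. Then
\[
y^{\top}Sy=(d-1)\sum_i y_i^2-\Big(\sum_i y_i\Big)^2 .
\]
This is negative for the all-ones vector. By Cauchy--Schwarz, it is nonnegative whenever $y$ has a zero coordinate. For $v\in V(H)$, let $E_v$ be the diagonal matrix whose $i$th diagonal entry is $1$ if $v\in B_i$ and $0$ otherwise. For all $u,v\in V(H)$, adjacent or not, put
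\[
Z_{uv}=E_uSE_v .
\]
Our partial matrix $Z$ consists of these blocks on the vertices and edges of $H$.

\emph{Subgraphs of treewidth $\leq k$.} Let $W\subseteq V(H)$ with $|W|\leq k+1$, and let $y_v\in\R^d$ for $v\in W$. Some $B_i$ misses $W$, so the $i$th coordinate of $y=\sum_{v\in W}E_vy_v$ is zero. Therefore
\[
\sum_{u,v\in W}y_u^{\top}Z_{uv}y_v=y^{\top}Sy\geq 0 .
\]
A subgraph $F$ of treewidth $\leq k$ has a chordal supergraph $F'$ on the same vertices whose cliques have size at most $k+1$. The blocks $Z_{uv}$ define a partial matrix on $F'$ that is positive semidefinite on every clique. By (F1) it is weakly completable, so $Z$ is weakly completable on $F$.

\emph{The whole graph.} Suppose $Z$ has a positive semidefinite completion on $H$. Write it as the Gram matrix of vectors $x_{v,i}$, where $v\in V(H)$ and $1\leq i\leq d$. Whenever $u\in B_i$ and $v\in B_j$ are equal or adjacent,
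\begin{equation}\label{gram}
\langle x_{u,i},x_{v,j}\rangle=S_{ij}.
\end{equation}
For adjacent $u,v\in B_i$, this gives $\|x_{u,i}-x_{v,i}\|^2=S_{ii}-2S_{ii}+S_{ii}=0$. Since $B_i$ is connected, the vectors $x_{v,i}$ with $v\in B_i$ all equal a single vector $x_i$. Any two members of the bramble meet or are joined by an edge, so \eqref{gram} gives $\langle x_i,x_j\rangle=S_{ij}$ for all $i,j$. Then $S$ is positive semidefinite, a contradiction.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{main}]
Lemmata \ref{finite} and \ref{equivalence}, applied to the graphs of treewidth $\leq k$, give $(1_k)\leftrightarrow(2_k)\leftrightarrow(A_k)$. They also show that $\cO_k$ is finite and has no redundant member. We attach the other conditions in turn. The arguments for $(3_k)$ and $(B_k)$ essentially follow \cite{CM}.

$(2_k)\leftrightarrow(\alpha_k)$. A member of $\cF_k$ has no $K_{k+2}$ subgraph, since by minimality it would equal that subgraph. So it violates $(2_k)$. Conversely, take a minimal induced subgraph with treewidth $>k$ and no $K_{k+2}$. It is not complete, and its treewidth is $k+1$ because deleting a vertex lowers treewidth by at most one. So it lies in $\cF_k$. No member of $\cF_k$ is redundant, as its proper induced subgraphs have treewidth $\leq k$.

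$(A_k)\rightarrow(3_k)$. Replace each noncomplete summand by a chordal supergraph on the same vertices with no $K_{k+2}$, and glue as before. The result is chordal, and each of its cliques lies within a summand. So each $K_{k+2}$ lies within one of the original complete summands.

$(3_k)\rightarrow(B_k)$. Let $G'$ be the chordal supergraph, and choose $\pi$ with $G'_\pi=G'$. Then $G_\pi\subseteq G'$, so each $N^+_\pi[v]$ is a clique of $G'$. If it has at least $k+2$ vertices, then all its $(k+2)$-subsets are cliques of $G$, so it is a clique of $G$.

$(B_k)\rightarrow(2_k)$. A clique of $G_\pi$ with first vertex $v$ lies in $N^+_\pi[v]$. So if $\pi$ is $k$-blended, every $K_{k+2}$ of $G_\pi$ is present in $G$. If an induced subgraph $H$ of $G$ has no $K_{k+2}$, then neither does its chordal supergraph $G_\pi|_{V(H)}$.

$(A_k)\rightarrow(0_k)$. We prove the strongest form, in which $d$ is arbitrary and only induced subgraphs are tested. Every summand is tested, so it suffices to show that completability on $G_1$ and $G_2$ implies completability on their clique-sum. The two completions agree on the common clique. Together they form a partial matrix on the union of the complete graphs on $V(G_1)$ and $V(G_2)$. That union is chordal, so (F1) applies.

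$(\neg 2_k)\rightarrow(\neg 0_k)$. We refute the weakest form, in which $d=d_k$ and all subgraphs of treewidth $\leq k$ are tested. Let $H$ be an induced subgraph with treewidth $>k$ and no $K_{k+2}$. If $F$ is a clique of $G$ or a subgraph of treewidth $\leq k$, then $F\cap H$ has treewidth $\leq k$. Lemmata \ref{bramble} and \ref{extend} give a partial $d_k$-block matrix that is completable on every such $F$, but not on $G$.
\end{proof}

The use of induced minors in $(1_k)$ deserves comment. Condition $(1)$ of \cite{CM} generates its obstructions from a list by \emph{vertex partitions}, which split a vertex into two adjacent vertices with no common neighbor. For $k\geq3$, that operation cannot give a short list. Take any wheel, meaning a cycle of length at least four together with a hub having at least three neighbors on it. It has treewidth three, and deleting any vertex lowers this. Adding $k-2$ universal vertices raises the treewidth by $k-2$ and gives a member of $\cF_k$. Every edge of that graph lies in a triangle, so it is not produced by a vertex partition and would itself have to be listed. Varying the spokes gives exponentially many such graphs of each large order.

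\section{Generalizing}\label{Generalizing}

Lemmata \ref{finite} and \ref{equivalence} already contain the first half of Theorem \ref{general}. For the second half we need a scalar substitute for Lemma \ref{bramble}. The first lemma below is a known way of extracting a positive semidefinite stress from (F3); compare Alfakih \cite{Alf}.

\begin{lmm}\label{stress}
Let $M$ be an $r$-connected graph, $r\geq1$. There are vectors $p_u\in\R^r$, for $u\in V(M)$, such that any $r$ of them are linearly independent and, for every $\varepsilon>0$, the scalar partial matrix on $M$ given by
\[
a^\varepsilon_{uu}=\|p_u\|^2-\varepsilon,\qquad a^\varepsilon_{uw}=\langle p_u,p_w\rangle\quad(uw\in E(M))
\]
is not weakly completable.
\end{lmm}

\begin{lmm}\label{scalar}
Let $M$ be $r$-regular and $r$-connected, $r\geq1$. Suppose $M$ is an induced minor of $H$, but not of $H\setminus x$ for any vertex $x$. Then some scalar partial matrix on $H$ is weakly completable on every $H\setminus x$, but not on $H$.
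\end{lmm}

\begin{proof}[\rm\bf Proof of Theorem \ref{general}]
Only $(0_\cC)$ remains. The gluing argument for $(A_k)\rightarrow(0_k)$ also proves $(A_\cC)\rightarrow(0_\cC)$.

$(\neg 2_\cC)\rightarrow(\neg 0_\cC)$. Let $H$ be a minimal induced subgraph of $G$ that lies outside $\cC$ and has no $K_t$. It has an induced minor $M\in\cM(\cC)$. Each $H\setminus x$ lies in $\cC$ and so has no $M$ minor. Thus Lemma \ref{scalar} applies. Since $H$ is neither complete nor in $\cC$, every clique of $G$ omits a vertex of $H$, and so does every induced subgraph of $G$ that belongs to $\cC$. Lemma \ref{extend} now gives a scalar partial matrix that is completable on all of these, but not on $G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stress}]
Let $n=|V(M)|$, and let $\Omega$ be the Gram matrix of the vectors from (F3). It is positive semidefinite of rank $n-r\geq 1$, and it vanishes on distinct nonadjacent pairs. Its kernel consists of the linear dependencies among those vectors, so a nonzero kernel vector has more than $n-r$ nonzero coordinates.

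Let $P$ be an $n\times r$ matrix whose columns are a basis of $\ker\Omega$, and let the $p_u$ be its rows. If $r$ rows were dependent, some nonzero kernel vector would vanish in those $r$ coordinates, which is impossible. Every completion $X$ of $a^\varepsilon$ agrees with $PP^{\top}-\varepsilon I$ wherever $\Omega$ is nonzero, so
\[
\operatorname{tr}(\Omega X)=\operatorname{tr}(\Omega PP^{\top})-\varepsilon\operatorname{tr}\Omega=-\varepsilon\operatorname{tr}\Omega<0 .
\]
Hence $X$ is not positive semidefinite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{scalar}]
Take $p_u$ and $a^\varepsilon$ from Lemma \ref{stress}, and branch sets $X_u$ for $M$ in $H$. By the minimality of $H$, the branch sets partition $V(H)$. If $y\in X_u$ and $z\in X_w$ are equal or adjacent, then so are $u$ and $w$, and we put $Z^\varepsilon_{yz}=a^\varepsilon_{uw}$. We show that $Z^\varepsilon$ works for all sufficiently small $\varepsilon>0$.

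Suppose a Gram matrix completes $Z^\varepsilon$ on $H$. For adjacent $y,z$ in one branch set we have $Z^\varepsilon_{yy}=Z^\varepsilon_{yz}=Z^\varepsilon_{zz}$, so $y$ and $z$ have the same vector. The vectors are thus constant on branch sets. They give a positive semidefinite completion of $a^\varepsilon$, contrary to Lemma \ref{stress}.

Now fix a vertex $x$, say $x\in X_v$. In $H\setminus x$, contract each $X_u$ with $u\neq v$ to a vertex named $u$, and contract the components of $H|_{X_v\setminus\{x\}}$ to vertices $v_1,\dots,v_m$, where $m\geq 0$. Call the result $M'$, and put $p_{v_i}=p_v$. The $v_i$ are pairwise nonadjacent. The neighborhood of each $v_i$ is a \emph{proper} subset of the neighborhood of $v$ in $M$, since otherwise $M$ would be an induced minor of $H\setminus x$.

Order $V(M')$ by listing $V(M)\setminus\{v\}$ in nonincreasing order of distance from $v$ in $M$, followed by $v_1,\dots,v_m$. Every vertex has at most $r-1$ earlier neighbors. For the $v_i$ we have just seen this. Any other vertex has $r$ neighbors in $M$, one of which is closer to $v$ and so is either $v$ or a later vertex. All earlier neighbors lie in $V(M)\setminus\{v\}$. Consequently, for each $w\in V(M')$, the vector $p_w$ and the vectors of the earlier neighbors of $w$ come from at most $r$ distinct vertices of $M$. They are therefore linearly independent.

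Let $\Phi:(\R^r)^{V(M')}\to\R^{V(M')\cup E(M')}$ send a family $(q_w)$ to the numbers $\|q_w\|^2$ for vertices $w$ and $\langle q_u,q_w\rangle$ for edges $uw$. Its derivative at $p$ sends $(h_w)$ to the numbers
\[
2\langle p_w,h_w\rangle\qquad\text{and}\qquad\langle p_u,h_w\rangle+\langle h_u,p_w\rangle .
\]
This derivative is surjective. To attain given values, choose the $h_w$ in order. The equations for $w$ and its edges to earlier neighbors prescribe the inner products of $h_w$ with linearly independent vectors, so they can be solved.

By the implicit function theorem, the image of $\Phi$ contains a neighborhood of $\Phi(p)$. So for all sufficiently small $\varepsilon>0$, there are vectors $q_w$ with $\|q_w\|^2=\|p_w\|^2-\varepsilon$ on the vertices of $M'$ and $\langle q_u,q_w\rangle=\langle p_u,p_w\rangle$ on its edges. Give each vertex of $H\setminus x$ the vector of its image in $M'$. The resulting Gram matrix completes $Z^\varepsilon$ on $H\setminus x$. As there are finitely many choices of $x$, one $\varepsilon$ serves for all of them.
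\end{proof}

\section{Specializing}\label{Specializing}

To deduce Theorem \ref{three}, we only need to identify $\cM_3$.

\begin{lmm}\label{four}
$\cM_3=\{K_5,\ K_{2,2,2},\ V_8,\ C_5\square K_2\}$.
\end{lmm}

\begin{proof}
These four graphs lie in $\cM_3$ by (F5). By Lemma \ref{finite}, any other member $M$ has a spanning subgraph $F+e$, where $F$ is one of the last three and $e$ is a new edge.

Label the nonadjacent pairs of $K_{2,2,2}$ as $12$, $34$, $56$. Give $V_8$ the vertex set $\mathbb{Z}_8$, with $i$ adjacent to $i\pm1$ and $i+4$. Let $C_5\square K_2$ consist of the cycles $a_0\dots a_4$ and $b_0\dots b_4$ and the edges $a_ib_i$. Up to symmetry, the table lists every choice of $F$ and $e$. In each row, contracting the indicated sets in $F+e$ gives the graph on the right.
\[
\begin{array}{c|c|l|c}
F & e & \text{sets to contract} & \text{result}\\ \hline
K_{2,2,2} & 12 & \{3,5\} & K_5\\
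V_8 & 02 & \{1,5\},\ \{3,4\},\ \{6,7\} & K_5\\
V_8 & 03 & \{1,2\},\ \{4,5\},\ \{6,7\} & K_5\\
C_5\square K_2 & a_0a_2 & \{a_1,b_1\},\ \{a_3,a_4\},\ \{b_2,b_3\},\ \{b_4,b_0\} & K_{2,2,2}\\
C_5\square K_2 & a_0b_1 & \{a_1,a_2\},\ \{a_3,a_4\},\ \{b_2,b_3\},\ \{b_4,b_0\} & K_{2,2,2}\\
C_5\square K_2 & a_0b_2 & \{a_1,a_2\},\ \{b_0,b_1\},\ \{a_3,a_4,b_3,b_4\} & K_5
\end{array}
\]
The same contractions in $M$ give a proper induced minor of treewidth at least four, contradicting $M\in\cM_3$.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{three}]
By Lemma \ref{four}, the seven graphs in (ii) form $\cO_3$. The graphs $K_5$ and $K_{2,2,2}$ are $4$-regular and $4$-connected, while $V_8$ and $C_5\square K_2$ are $3$-regular and $3$-connected. So all of Theorem \ref{general} applies to the graphs of treewidth $\leq 3$. Its conditions $(A_\cC)$, $(1_\cC)$, and $(0_\cC)$ are (i), (ii), and (iii).
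\end{proof}

\end{document}
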